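# On Provable Copyright Protection, One Token at a Time

Claude

*Autonomous unpublished manuscript*

> *"[N]o plagiarist can excuse the wrong by showing how much of his work he did not pirate."* — U.S. 2nd Circuit Opinion, Sheldon v. Metro-Goldwyn Pictures Corp., 1936.

**Abstract.** A model is $k$-near access-free (NAF) with respect to $n$ safe models if it gives no output more than $2^k$ times the probability that any of them does. The optimal such model is defined on complete outputs, whereas language models release text token by token. We determine how much protection this costs. We measure a decoder against the best $k$ achievable in hindsight for the next-token distributions it encountered. Given a bound $k$ on this quantity, an efficient one-pass decoder achieves $(1+\log_2 n)k+o(k)$, for any output length and vocabulary. No decoder achieves a factor below $1+\lfloor\log_2 n\rfloor$. For two safe models the answer lies between $2k-2$ and $2k+1$, and a parameter-free rule turns the known average-case (KL) bound into a bound on every output at the cost of one bit. In contrast, existing token-level rules can need $\sqrt T/2$ bits on outputs of length $T$ where ours needs three.

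## 1 Introduction

Vyas, Kakade and Barak [VKB23] protect copyrighted works by keeping a generative model close to *safe* models that never saw them. If each work appears in at most $m$ datapoints, they train $n=m+1$ models $q_1,\dots,q_n$ on disjoint shards, so that every work is missing from some shard. In the maximum divergence $\Delta_{\max}$, a model $p$ is then $k$-NAF if
$$p(y)\le 2^k\,q_{\min}(y)\quad\text{for all }y,\qquad\text{where }q_{\min}(y)=\min_i q_i(y).$$
Summing over $y$ shows that $k$ is at least
$$k^*=-\log\sum_y q_{\min}(y),$$
and their algorithm CP-$\Delta$ attains this value by normalizing $q_{\min}$. (Throughout, $\log$ has base 2.)

For text, the normalization ranges over exponentially many strings. One can sample by rejection, but the output must then be withheld until it is complete, and their exact sampler takes $2^{k^*}$ attempts on average. The language experiment of [VKB23] instead applies CP-$\Delta$ to each token separately. This raises the following question.

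*How much protection must be lost by committing to each token before seeing what the safe models say next?*

**Our contributions.** We show that the loss is a factor of about $1+\log n$, and exactly that when $n$ is a power of two (Theorem 2.3). The result has three notable features.

- *No dependence on length:* For two shards, our decoder's log-likelihood ratio on every output exceeds the sum of the per-token KL bounds of [VKB23] by at most one bit. Token-level CP-$\Delta$ and the later CP-Fuse [ADPY24] can both be worse by an unbounded factor.
- *Logarithmic dependence on the number of shards:* The KL bound of [VKB23, Lemma 3.8] carries a factor $n$. We reduce the loss to $1+\log n$ by treating the safe models as machines in a load balancing problem. The main difficulty is that these loads are random and can decrease, while the guarantee must hold on every output.
- *One pass:* Our decoders call each model once per token, store $O(n)$ numbers, and never retract a token.

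**Organization.** Section 2 gives the definitions and the main theorem, Section 3 the decoders, and Section 4 the lower bounds. Sections 5 and 6 discuss related work and conclude. Two lemmas are proved in the appendix.

**Note / Disclaimer.** Our results concern the mathematical NAF condition and say nothing about its legal sufficiency. We report no experiments.

## 2 Near Access-Free Decoding in One Pass

We fix a prompt and omit it from the notation. Outputs are strings $y\in V^T$ over a finite vocabulary, with shorter outputs padded. For a prefix $h$, we write $q_i(h)$ for the probability that the output of $q_i$ begins with $h$. The *rows* at step $t$ along $y$ are the distributions $q_{i,t}=q_i(\cdot\mid y_{<t})$.

### 2.1 $(k,K)$-Decoders

A *one-pass decoder* sees $y_{<t}$ and the rows of steps $1,\dots,t$. It then either halts or draws $y_t$ from a distribution $p_t$ of its choice. We write $p(y_{\le t})=\prod_{s\le t}p_s(y_s)$. As is usual for online algorithms, we compare it with the best solution for the input it actually received.

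**Definition 2.1 (Frozen optimum).** The *frozen optimum* of the first $t$ steps along $y$ is
$$k_t^*(y)=-\log\sum_{z\in V^t}\ \min_i\ \prod_{s\le t}q_{i,s}(z_s).$$
We write $k^*(y)=k_T^*(y)$.

This is the optimal NAF parameter for the product distributions formed by the rows. Deleting steps cannot increase it, since a sum of minima is at most the minimum of the sums. If the $q_i$ are themselves product distributions, then $k^*(y)=k^*$ for all $y$.

**Definition 2.2.** A one-pass decoder is a *$(k,K)$-decoder* if the following holds for all models and every prefix $y_{<t}$ that it reaches with positive probability. If $k_t^*(y)\le k$, then it does not halt at step $t$, and
$$p(y_{\le t})\le 2^K q_{\min}(y_{\le t})\quad\text{for every }y_t. \tag{1}$$
Let $K_n(k)$ be the infimum of all $K$ for which such a decoder exists for every $V$ and $T$.

**Theorem 2.3 (Main).** *Let $n\ge2$, $k\ge 0$ and $d=\lfloor\log n\rfloor$. Then:*

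1. *$K_n(k)\le \log(en)\cdot\bigl(k+O(\log(k+2))\bigr)$, with an absolute implied constant.*
2. *$K_n(k)\le(1+\log n)\,k+O_n(k^{2/3}\log k)$ as $k\to\infty$.*
3. *$K_n(k)\ge(1+d)(k-d)$, even for decoders that need only work on product distributions.*

*In particular, $K_n(k)/k\to1+\log n$ when $n$ is a power of two. For two models, $2k-2\le K_2(k)\le 2k+1$.*

### 2.2 Further Discussion of the Definition

**What if the frozen optimum is large?** A decoder can check (1) before each step and halt if it would fail. Then (1) holds for all emitted text, for all models and all prompts. The modified decoder halts only when $k_t^*(y)>k$. At that point there are models, consistent with everything it has seen, for which no $k$-NAF model exists. The guarantee covers the emitted text and not the decision to halt.

**Why not always compare with $k^*$?** For general models no decoder can meet this benchmark. Let two models have a uniform first bit. After one value of the bit their next rows agree, and after the other they have disjoint supports. Then $k^*=1$. A decoder cannot tell which value is which, so on one of the two instances it halts or violates every finite bound with probability at least $1/2$. Section 3.1 shows that, for two models, the frozen optimum is nevertheless small on typical outputs of any NAF model.

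**Must $k$ be known?** For two models it need not be. In general it serves as a threshold, much as in the CP-k algorithm of [VKB23], and it can be removed at the cost of a constant factor. Run the halting version of the decoder in part 1 with $k=1,2,4,\dots$, starting each run where the previous one halted. Only runs with $k<k^*(y)$ halt, and likelihood ratios multiply. Every output therefore satisfies $\log(p(y)/q_{\min}(y))=O\bigl((k^*(y)+1)\log n\bigr)$.

## 3 Algorithms for One-Pass Copyright Protection

### 3.1 The CP-Mean Algorithm

Our first decoder replaces the minimum by a smooth mean and applies it to the probabilities of whole prefixes. Recall that $m=n-1$.

> **Algorithm 1: CP-Mean**
>
> Let $F(h)=\bigl(\frac1n\sum_i q_i(h)^{-1/m}\bigr)^{-m}$, with $F(h)=0$ if $q_{\min}(h)=0$.
>
> At step $t$, draw $y_t$ from $p_t(v)\propto F(y_{<t}v)$. Halt if all these values are zero.

For two models, $F=2q_1q_2/(q_1+q_2)$. Rules of this form appear as Monte Carlo proposals in [CLK+26]. Our contribution is the guarantee below. Put
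$$G_t=\sum_v\prod_i q_{i,t}(v)^{1/n},\qquad B(y)=-\sum_t\log G_t .$$
For $n=2$, $G_t$ is one minus the squared Hellinger distance between the rows. Since a geometric mean dominates a minimum, $B(y)\le k^*(y)$.

**Theorem 3.1 (CP-Mean).** *CP-Mean never emits a string with $q_{\min}(y)=0$. Every other string, of any length, satisfies*
$$q_{\min}(y)\ \le\ p(y)\ \le\ 2^{\,nB(y)+m\log n}\,q_{\min}(y).$$
*Hence CP-Mean is a $(k,\,nk+m\log n)$-decoder for all $k$ simultaneously, and $K_2(k)\le2k+1$.*

*Proof.* Fix a prefix $h=y_{<t}$ with $q_{\min}(h)>0$, and let $w_i\propto q_i(h)^{-1/m}$ be weights summing to one. For $v$ in the common support of the rows, set
$$M(v)=\frac{F(hv)}{F(h)}=\Bigl(\sum_i w_i\,q_{i,t}(v)^{-1/m}\Bigr)^{-m},\qquad H(v)=\sum_i w_i\prod_{j\ne i}q_{j,t}(v)^{1/m}.$$
Let $Z_t=\sum_vM(v)$. The power mean inequality gives $Z_t\le1$, and AM–GM gives $\sum_vH(v)\le1$. Since $M(v)H(v)^m=\prod_jq_{j,t}(v)$, Hölder's inequality gives
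$$G_t=\sum_vM(v)^{1/n}H(v)^{m/n}\le Z_t^{1/n}.$$
Telescoping yields $p(y)=F(y)/\prod_tZ_t$. The two bounds follow from $G_t^n\le Z_t\le1$ and $q_{\min}\le F\le n^mq_{\min}$. Finally, the decoder halts only when the rows have no common token, in which case $k_t^*(y)=\infty$. ∎

**One extra bit.** For two models, [VKB23, Theorem 3.1] bounds the KL divergence of the token-level geometric mean by $-2\log G_t$ per step. By the chain rule, its *average* log-likelihood ratio is at most $\mathbb E[2B(y)]$. Theorem 3.1 gives $2B(y)+1$ on *each* output. The extra bit is necessary: the one-token models $(1-\varepsilon,\varepsilon)$ and $(\varepsilon,1-\varepsilon)$, with $\varepsilon<1/2$, have $k^*=2B+1+\log(1-\varepsilon)$.

**The frozen optimum on typical outputs.** Again let $n=2$. Applying Theorem 3.1 to the frozen products gives $k^*(y)\le2B(y)+1$. By Jensen's inequality, every distribution $\mu$ has $\mathrm{KL}(\mu\|q_{1,t})+\mathrm{KL}(\mu\|q_{2,t})\ge-2\log G_t$. So if $P$ is any $k$-NAF model, even in the KL sense, the chain rule gives $\mathbb E_{y\sim P}\,k^*(y)\le2k+1$.

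**Bounded degradation.** Since $p\ge q_{\min}$, the log loss of CP-Mean on any text is at most that of the worst safe model on that text. For two models it also follows that $\mathrm{TV}(p,q_i)\le\mathrm{TV}(q_1,q_2)$ on complete outputs. This matches the guarantee of [VKB23, Lemma 3.4] for sequence-level CP-$\Delta$.

### 3.2 Handling Many Shards: The CP-Balance Algorithm

Think of $\log(p/q_i)$ as the load on machine $i$. Online load balancing achieves logarithmic ratios by weighting each machine exponentially in its load [AAF+97]. That analysis needs loads that never decrease, so we use their running maxima. A correction $f$ credits each model for its distance below its maximum, which gives a bound in expectation. A barrier then converts this into a bound on every output.

Fix $L\ge1$ and set
$$\eta=1/L,\qquad D=1+L,\qquad c=D^\eta,\qquad N=(1+\eta)n .$$
For distributions $\mu,q$ on $V$, let
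$$a(\mu,q)=\sum_v\mu(v)^{1+\eta}q(v)^{-\eta}-1\ \ge 0,$$
which is infinite unless $\mu\ll q$. The Rényi divergence of order $1+\eta$ is $\Delta_{1+\eta}(\mu\|q)=L\log(1+a(\mu,q))$. Define
$$f(u)=\begin{cases}u^{-\eta}&0<u\le1,\\ 1-\eta(1+\eta)\ln u+\eta^2(u-1)&1\le u\le D,\\ f(D)&u\ge D.\end{cases}$$
This function is continuously differentiable, with $f'(1)=-\eta$ and $f'(D)=0$.

> **Algorithm 2: CP-Balance**
>
> Initialize $W_i=u_i=1$ for all $i$, and $A=0$. At step $t$:
>
> 1. **Propose:** On the common support of the rows, let $\rho_t(v)\propto\bigl(\sum_iW_i\,q_{i,t}(v)^{-\eta}\bigr)^{-L}$. Halt if this support is empty.
> 2. **Charge:** Set $A\leftarrow A+c\sum_iW_i\,a(\rho_t,q_{i,t})$.
> 3. **Score:** For $v$ in that support, let $r_i(v)=u_i\,q_{i,t}(v)/\rho_t(v)$ and $S(v)=\sum_iW_i\,f(r_i(v))-A$.
> 4. **Emit:** Draw $y_t$ from $p_t(v)\propto\rho_t(v)\max\{N-S(v),0\}$.
> 5. **Update:** Set $W_i\leftarrow W_i\min\{1,r_i(y_t)\}^{-\eta}$ and $u_i\leftarrow\max\{1,r_i(y_t)\}$.

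Each step takes $O(n|V|)$ operations. We write $W_{i,t},u_{i,t},A_t$ for the values after step $t$, and $\rho(y_{\le t})=\prod_{s\le t}\rho_s(y_s)$. By induction, $W_{i,t}$ is nondecreasing in $t$, $u_{i,t}\ge1$, and
$$\frac{\rho(y_{\le t})}{q_i(y_{\le t})}=\frac{W_{i,t}^L}{u_{i,t}}\le W_{i,t}^L. \tag{2}$$
The score of the emitted token equals
$$S_t=\sum_iW_{i,t}f(u_{i,t})-A_t,\qquad\text{and } S_0=n.$$

**Lemma 3.2 (Drift).** *For $u\ge1$ we have $f(u)\ge1/c$. Moreover, for distributions $\rho\ll q$,*
$$\mathbb E_{v\sim\rho}\,f\bigl(u\,q(v)/\rho(v)\bigr)\le f(u)+c\,a(\rho,q).$$

*Proof.* The functions $f(u)$ and $u^{-\eta}$ agree to first order at $1$. On $(1,D)$ we have $f''(u)=\eta(1+\eta)u^{-2}\ge(u^{-\eta})''$. Thus $f(u)\ge u^{-\eta}\ge1/c$ on $[1,D]$, and $f$ is constant afterwards.

For the second claim, consider
$$g(x)=f(u)+uf'(u)(x-1)+c\bigl(x^{-\eta}-1+\eta(x-1)\bigr)-f(ux),\qquad x>0 .$$
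It is continuously differentiable, and $g(1)=g'(1)=0$. Away from two points,
$$g''(x)=\eta(1+\eta)x^{-2-\eta}\cdot\begin{cases}c-u^{-\eta}&ux<1,\\ c-x^\eta&1<ux<D,\\ c&ux>D.\end{cases}$$
Each case is nonnegative because $u\ge1$. Hence $g\ge0$.

Now substitute $x=q(v)/\rho(v)$ and average over $v\sim\rho$. We have $\mathbb E[x^{-\eta}]-1=a(\rho,q)$ and $\mathbb E[x-1]\le0$. The coefficient of $x-1$ is $uf'(u)+c\eta$, which is nonnegative since $uf'(u)\ge-\eta$. ∎

The next lemma compares the decoder with any product distribution chosen in hindsight.

**Lemma 3.3 (Comparison).** *Suppose CP-Balance has reached step $t$. Let $\mu_1,\dots,\mu_t$ be distributions on $V$, put $\alpha_{i,s}=c^2a(\mu_s,q_{i,s})$, and assume that $\sum_{s\le t}\alpha_{i,s}\le1$ for all $i$. Then the decoder does not halt at step $t$, and for every $i$ and every token $y_t$ it can emit,*
$$\log\frac{p(y_{\le t})}{q_i(y_{\le t})}\le L\log\Bigl(n\prod_{s\le t}(1+\alpha_{i,s})\Bigr)+2\log D+\log e .$$

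*Proof.* The $\alpha_{i,t}$ are finite, so the rows have a common token and the decoder does not halt.

*The barrier.* By Lemma 3.2, the scores at step $s$ satisfy $\mathbb E_{v\sim\rho_s}S(v)\le S_{s-1}$. The normalizer in the Emit step is therefore at least $N-S_{s-1}$. This is positive, because $S_0<N$ and only tokens with score below $N$ are emitted. Hence $p_s(y_s)\le\rho_s(y_s)(N-S_s)/(N-S_{s-1})$, and telescoping gives
$$p(y_{\le t})\le\rho(y_{\le t})\,\frac{N-S_t}{N-n}. \tag{3}$$

*The proposal.* Put $\theta(v)=\sum_iW_{i,s-1}q_{i,s}(v)^{-\eta}$. For every $\mu$ on the common support, Hölder's inequality gives
$$\sum_iW_{i,s-1}\bigl(1+a(\mu,q_{i,s})\bigr)=\sum_v\mu(v)^{1+\eta}\theta(v)\ge\Bigl(\sum_v\theta(v)^{-L}\Bigr)^{-\eta},$$
with equality at $\mu=\rho_s$. So the charge for $\rho_s$ is at most what the charge for $\mu_s$ would have been. Together with $f(u_{i,j})\ge1/c$, this shows that for every $j\le t$,
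$$cS_j\ \ge\ \sum_i\Bigl[W_{i,j}-\sum_{s\le j}\alpha_{i,s}W_{i,s-1}\Bigr]. \tag{4}$$

*The loads.* Every bracket in (4) is nonnegative, because $W_i$ is nondecreasing and $\sum_s\alpha_{i,s}\le1$. This has two consequences. First, $S_t\ge0$, so (3) gives $p(y_{\le t})\le D\rho(y_{\le t})$. Second, each bracket is at most $cN$, that is,
$$W_{i,j}\le U_j:=cN+\sum_{s\le j}\alpha_{i,s}W_{i,s-1}.$$
Then $U_j=U_{j-1}+\alpha_{i,j}W_{i,j-1}\le(1+\alpha_{i,j})U_{j-1}$, so $W_{i,t}\le cN\prod_s(1+\alpha_{i,s})$. The claim follows from (2), since $(cN)^L=D(1+\eta)^Ln^L\le De\,n^L$. ∎

It remains to find the $\mu_s$. The optimal distribution for the frozen rows is generally not a product, but its marginals suffice for part 1 of the main theorem.

**Lemma 3.4.** *If $\mu\le2^bq$ pointwise, with $b>0$, then*
$$a(\mu,q)\le(1+\eta)\,\frac{2^{\eta b}-1}{b}\,\mathrm{KL}(\mu\|q).$$

**Proof of Theorem 2.3, part 1.** Take the least $L\ge1$ with $L-2\ln(1+L)-1\ge k$, so that $L=k+O(\log(k+2))$. If $k_t^*(y)\le k$, there is a distribution $\nu$ on $V^t$ with $\nu\le2^k\bigotimes_sq_{i,s}$ for all $i$. Its marginals $\mu_s$ satisfy $\mu_s\le2^Lq_{i,s}$. By subadditivity of entropy, they also satisfy $\sum_s\mathrm{KL}(\mu_s\|q_{i,s})\le k$. Lemma 3.4 with $b=L$ gives
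$$\sum_s\alpha_{i,s}\le c^2(1+\eta)\frac kL\le e^{(2\ln D+1)/L}\Bigl(1-\frac{2\ln D+1}{L}\Bigr)\le1 .$$
Thus $\prod_s(1+\alpha_{i,s})\le e$, and Lemma 3.3 gives $K_n(k)\le L\log(en)+2\log(1+L)+\log e$. ∎

The sharp constant needs a better product distribution than the one formed by the marginals.

**Lemma 3.5 (Products are nearly optimal).** *For each $n$ there is a constant $C_n$ with the following property. If $k\ge C_n$, $0<\eta\le1/k$ and $k_t^*(y)\le k$, then there are distributions $\mu_1,\dots,\mu_t$ such that, for all $i$,*
$$\sum_{s\le t}\Delta_{1+\eta}(\mu_s\|q_{i,s})\le k':=k+C_nk^{2/3}\log k .$$

**Proof of Theorem 2.3, part 2.** Take the least $L\ge1$ with $L-2\ln(1+L)\ge k'$. Then $\eta\le1/k$, and $c^2\eta k'\le1$ by the same calculation as above. For the $\mu_s$ of Lemma 3.5, Bernoulli's inequality gives
$$1+\sum_s\alpha_{i,s}\le\prod_s(1+\alpha_{i,s})\le\prod_s\bigl(1+a(\mu_s,q_{i,s})\bigr)^{c^2}\le2^{c^2\eta k'}\le2 .$$
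Lemma 3.3 now gives $K_n(k)\le L\log(2n)+2\log(1+L)+\log e$, where $L=k+O_n(k^{2/3}\log k)$. ∎

## 4 Lower Bounds

### 4.1 Existing Token-Level Rules

CP-Fuse [ADPY24] chooses the distribution $p_t$ that minimizes
$$\max_i\Bigl[\log\frac{p(y_{<t})}{q_i(y_{<t})}+\mathrm{KL}(p_t\|q_{i,t})\Bigr].$$

**Proposition 4.1.** *For every even $T$ there are two product distributions on $\{0,1\}^T$ for which CP-Mean is $3$-NAF, while CP-Fuse and both versions of token-level CP-$\Delta$ have $\Delta_{\max}$ parameter at least $\sqrt T/2$.*

*Proof.* Let $\gamma=T^{-1/2}$. Let each bit be $0$ with probability $(1+\gamma)/2$ under $q_1$ and $(1-\gamma)/2$ under $q_2$. Then $2B(y)=-T\log(1-1/T)\le2$, so Theorem 3.1 gives the first claim.

Token-level CP-$\Delta$ outputs a product distribution here. For products, $\Delta_{\max}$ is additive over steps, and at each step it is at least the total variation distance. The two rows are at distance $\gamma$, so
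$$\Delta_{\max}(p\|q_1)+\Delta_{\max}(p\|q_2)\ge\gamma T=\sqrt T.$$

When its two log-ratios are equal, CP-Fuse picks a uniform bit, by symmetry and strict convexity. After a $0$, the log-ratio against $q_2$ exceeds the other by $\log\frac{1+\gamma}{1-\gamma}$. This is more than $\mathrm{KL}(q_{2,t}\|q_{1,t})=\gamma\log\frac{1+\gamma}{1-\gamma}$, so the next choice is $q_{2,t}$. If a $1$ follows, the log-ratios are equal again and each has grown by $-\log(1-\gamma)\ge\gamma$. The string $(01)^{T/2}$ therefore has log-ratio at least $\gamma T/2$. ∎

### 4.2 All One-Pass Decoders

We encode the halving adversary of [ANR95] in a family of language models.

**Proof of Theorem 2.3, part 3.** We may assume $k>d$. Let $\varepsilon=2^{d-k}$, $V=\{0,1\}$ and $T=d+1$. Index $2^d$ of the models by $\sigma\in\{0,1\}^d$, and let any remaining models be copies of these. Model $\sigma$ behaves as follows.

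- At step $t\le d$, it gives the bit $\sigma_t$ probability $\varepsilon/2$ if $y_{<t}=\sigma_{<t}$. Otherwise it is uniform.
- At step $d+1$, it gives the bit $0$ probability $\varepsilon$ if $y_{\le d}=\sigma$. Otherwise it gives $0$ probability one.

For each $\sigma$ we have $q_{\min}(\sigma1)=0$ and $q_{\min}(\sigma0)\le(\varepsilon/2)^d\varepsilon$. Summing over $\sigma$ gives $k^*\ge(d+1)(k-d)$.

On the other hand, every frozen optimum is at most $k$. Freeze the rows along a string beginning with $\sigma$, and let $z$ be the bitwise complement of $\sigma$ followed by $0$. The frozen model $\sigma$ gives $z$ probability $(1-\varepsilon/2)^d\varepsilon\ge2^{-k}$. Now take $\tau\ne\sigma$, first differing from $\sigma$ at position $j$. The frozen model $\tau$ gives $z_j$ probability $\varepsilon/2$, each of the other first $d$ bits probability at least $1/2$, and the last bit probability one. So it too gives $z$ probability at least $\varepsilon2^{-d}=2^{-k}$.

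Finally, suppose a decoder never halts and is $K$-NAF on all product distributions with optimum at most $k$. Along any string $y$, it sees the same input on our models as on their frozen products, and the values $q_i(y)$ are also the same. It therefore never halts and is $K$-NAF on our models. Hence $K\ge k^*\ge(d+1)(k-d)$. ∎

Inserting $\ell$ forced tokens after each step shows that the bound persists for decoders that see $\ell$ rows ahead.

The construction also constrains algorithms with unlimited access to the models. Among models whose frozen optima are all at most $k$, sequence-level CP-$\Delta$ itself can need $(d+1)(k-d)$ bits. So when $n$ is a power of two, CP-Balance has, to first order, the best worst-case guarantee of any algorithm on this class.

## 5 Related works

The closest work on sharded models is CP-Fuse [ADPY24]. It uses the generated history to balance the two models and proves a one-step balancing property. Proposition 4.1 shows that this does not control $\Delta_{\max}$. Consensus sampling [KKZ25] extends the rejection approach of [VKB23] and has an optimal tradeoff between risk and abstention, but it works with complete outputs.

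Anchored Decoding [HHY+26] gives sequence-level KL and $\Delta_{\max}$ guarantees by rationing a budget across tokens. Vijayavallabh [Vij26] studies the limits of such budgets, including a variant that charges realized log-ratios. Both use a single safe model, so parameter zero is always feasible and the issue is utility. With several safe models, which parameters are feasible is itself the question. Cohen [Coh25] shows that NAF alone does not exclude copying, and that criticism applies to our decoders too.

Chan et al. [CLK+26] ensemble language models through generalized means of string probabilities. Their locally optimal proposal includes the rule of Algorithm 1, and their Theorem 4.1 contains the variational property of power means used in Lemma 3.3. Their guarantee is consistency as the number of particles grows, whereas Theorem 3.1 bounds the law of a single uncorrected run. For two product distributions, summing our bound recovers Le Cam's inequality $1-\mathrm{TV}\ge\frac12(1-\mathrm H^2)^2$. Liu, Attias and Roy [LAR24] solve the opposite sequential problem, in which a forecaster must stay above the *largest* expert likelihood.

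The exponential weights in Algorithm 2 come from Aspnes et al. [AAF+97]; see [ZLMC14] for vector-valued loads. The halving adversary and its logarithmic ratio are due to Azar, Naor and Rom [ANR95]. Those results concern deterministic, nonnegative loads. Our barrier is a form of Doob's $h$-transform, and freezing the rows is the tangent-sequence construction from decoupling theory.

## 6 Discussion

A worst-case NAF guarantee does not require withholding the output, and its cost relative to hindsight need not grow with the length of the text. That cost is a factor of two for two shards, and it rises by one each time the number of shards doubles.

When $n$ is not a power of two, our bounds on the asymptotic factor differ by less than one, and we do not know its exact value. It also remains to measure the frozen optimum for large models, and to find a decoder with a logarithmic factor that retains the property $p\ge q_{\min}$.

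## A Proofs for Section 3

**Proof of Lemma 3.4.** Let
$$\psi(r)=r^{1+\eta}-1-(1+\eta)(r-1),\qquad\kappa(r)=r\ln r-r+1 .$$
With $r=\mu(v)/q(v)$, we have $a(\mu,q)=\sum_vq(v)\psi(r)$ and
$$\mathrm{KL}(\mu\|q)=\log e\sum_vq(v)\kappa(r). \tag{5}$$
Taylor's formula gives
$$\psi(r)=\eta(1+\eta)\int_1^r(r-w)\,w^{\eta}\,\frac{dw}w,\qquad\kappa(r)=\int_1^r(r-w)\,\frac{dw}w .$$
So $\psi(r)$ equals $\eta(1+\eta)\kappa(r)$ times a weighted average of $w^\eta$ between $1$ and $r$.

For $r\le1$ this average is at most one. For $1<r\le2^b$, substitute $w=2^x$. The weight $r-2^x$ decreases while $2^{\eta x}$ increases. By Chebyshev's integral inequality, the average is at most the uniform average of $2^{\eta x}$ on $[0,\log r]$. In both cases it is at most the uniform average on $[0,b]$, which is $(2^{\eta b}-1)/(\eta b\ln2)$. Summing over $v$ proves the lemma. ∎

**Proof of Lemma 3.5.** All implied constants may depend on $n$, and $k$ is large in terms of $n$. Put $b=k^{1/3}$ and $\omega_s=\sum_v\min_iq_{i,s}(v)$. Call step $s$ *heavy* if $\omega_s<2^{-b}$, and *light* otherwise.

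*There are few heavy steps.* By Hölder's inequality,
$$G_s\le\sum_v\bigl(\min_iq_{i,s}(v)\bigr)^{1/n}\Bigl(\sum_iq_{i,s}(v)\Bigr)^{1-1/n}\le n\,\omega_s^{1/n}.$$
A heavy step therefore has $-\log G_s\ge b/(2n)$. The numbers $-\log G_s$ are nonnegative and sum to at most $k$, so at most $2nk^{2/3}$ steps are heavy.

*Removing the heavy steps.* Call $x\in\mathbb R^n$ *feasible* for a set $I$ of steps if some distribution $\nu$ on $V^I$ satisfies $\nu\le2^{x_i}\bigotimes_{s\in I}q_{i,s}$ for all $i$. This forces $x\ge0$, including when $I$ is empty. Initially, $(k,\dots,k)$ is feasible for the set of all steps.

Suppose $x$ is feasible for $I$, with witness $\nu$, and let $s\in I$ be heavy. Let $\nu_s$ be the marginal at $s$, and on its support put $z_i(v)=\log(\nu_s(v)/q_{i,s}(v))\le x_i$. For each $i$, the event $z_i<-\log 2n$ has $\nu_s$-probability at most $1/(2n)$. So with probability at least $1/2$, the vector $z(v)$ lies in the box $\prod_i[-\log2n,\,x_i]$.

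Partition this box into $J\le(\max_ix_i+\log2n+1)^n$ cells of side at most one. Some cell has probability at least $1/(2J)$. Let $\mu_s$ be $\nu_s$ conditioned on that cell, and let $v_0$ be any token in the support of $\mu_s$. Then
$$\Delta_{\max}(\mu_s\|q_{i,s})\le z_i(v_0)+\log4J .$$
Conditioning $\nu$ on having $v_0$ at step $s$ shows that $x-z(v_0)$ is feasible for $I\setminus\{s\}$.

Repeat this for every heavy step. Each removal raises a coordinate of $x$ by at most $\log2n$, so $x_i=O(k)$ and $\log 4J=O(\log k)$ throughout. We end with a vector $x$ that is feasible for the light steps. Telescoping, and using $\Delta_{1+\eta}\le\Delta_{\max}$, we obtain
$$\sum_{s\text{ heavy}}\Delta_{1+\eta}(\mu_s\|q_{i,s})\le k-x_i+O(k^{2/3}\log k). \tag{6}$$

*Truncating the light steps.* Let $\nu_s$ now be the marginals of a witness for $x$, and put $\ell_{i,s}=\mathrm{KL}(\nu_s\|q_{i,s})$. Then $\sum_s\ell_{i,s}\le x_i$. Let
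$$E_s=\{v:\nu_s(v)>2^{b^2}\min_jq_{j,s}(v)\},\qquad\delta_s=\nu_s(E_s).$$
The terms of (5) are nonnegative, and each $v\in E_s$ contributes at least $(b^2-2)\nu_s(v)$ to some $\ell_{j,s}$. Hence $\sum_s\delta_s=O(k^{1/3})$. Define
$$\mu_s=\nu_s\mathbf 1_{V\setminus E_s}+\delta_s\,\frac{\min_jq_{j,s}}{\omega_s}.$$
Since $s$ is light, $\mu_s\le2^{b^2+1}q_{i,s}$ for all $i$.

Fix $i$ and $s$ and drop them from the notation. Convexity of KL and the log-sum inequality give
$$\begin{aligned}\mathrm{KL}(\mu\|q)&\le\ell-\sum_{v\in E}\nu(v)\log\frac{\nu(v)}{q(v)}+(1-\delta)\log\frac1{1-\delta}+\delta b\\&\le\ell+\delta\log\frac{q(E)}\delta+\delta(b+2),\end{aligned}$$
where terms with a zero coefficient vanish. Since $\log w\le w$, we have $\delta\log(q(E)/\delta)\le\delta\log k+q(E)/k$.

To bound $q(E)$, note that the tokens of $E$ with $\nu(v)\ge q(v)/4$ have $q$-mass at most $4\delta$. The others have $q$-mass at most $2\ell$, by (5) and $\kappa(1/4)\log e>1/2$. Therefore
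$$\mathrm{KL}(\mu\|q)\le(1+2/k)\,\ell+\delta\,(b+\log k+6).$$
Summed over the light steps, this is at most $x_i+O(k^{2/3})$.

Finally, Lemma 3.4, together with $\ln(1+a)\le a$ and $2^w-1\le w2^w\ln2$, gives
$$\Delta_{1+\eta}(\mu_s\|q_{i,s})\le(1+\eta)\,2^{\eta(b^2+1)}\,\mathrm{KL}(\mu_s\|q_{i,s}).$$
The prefactor is $1+O(k^{-1/3})$ because $\eta\le1/k$. The light steps thus contribute at most $x_i+O(k^{2/3})$, and adding (6) completes the proof. ∎
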